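# The Index Theorem for Dependent Machines: The Discounted Case

Claude

*Autonomous unpublished manuscript*

*Abstract*—**One of N machines is operated in each period, the others stay frozen, and the expected discounted reward is to be maximized. Varaiya, Walrand, and Buyukkoc proved that the index rule is optimal for independent machines with arbitrary dynamics. We replace independence by a weaker exchange condition, under which operating one machine may reveal a great deal about the others. The condition holds, for example, when each machine is good or bad, the number of good machines has an arbitrary law, and each machine has its own arbitrary observation process. For sampling problems with finitely many types and a positive prior, the condition is also necessary, and we list all priors that admit an index rule. The same argument gives index theorems for nonlinear discounted taxes and for matroids, and a rule with two indexes for reaching a majority decision. For two types and i.i.d. observations the index is obtained in closed form.**

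## I. Introduction

### A. Background

A controller has $N$ machines and operates one of them in each period $t=0,1,\dots$. The operation yields a reward $R(t)$ and some information, and leaves the other machines unchanged. The aim is to maximize the expectation of

$$\sum_{t\ge0}a^tR(t),\qquad 0<a<1. \tag{1.1}$$

For independent Markovian machines, Gittins and Jones [8] showed that one should operate the machine with the largest index, a number computed from that machine alone. Varaiya, Walrand, and Buyukkoc [19, Theorem 2.1] removed the Markov assumption. Apart from integrability, their only probabilistic hypothesis is independence.

The weakest general substitute for independence known to us is the condition (F4) of multiparameter martingale theory. It was used by El Karoui and Karatzas [5] in continuous time and by Wang [20] in discrete time. Under (F4), the observation streams of different machines are still conditionally independent given the initial information.

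Problems in which machines do inform on each other have been solved in special cases. Feldman [6] and Rodman [16] treat identically observed machines of which exactly one is good. Keener [12] treats two machines under a two-point prior. The case of exactly one good machine can also be brought under Nash's generalized bandit problem [14].

### B. Structure of the Problem

Let $X^i(s)$ be the reward from machine $i$ after $s$ previous operations. Let the joint law of the machines have density $L$ with respect to some product law $Q$. The *exchange condition* is that, for all $i\ne j$ and all $s,u$,

$$[X^i(s)-X^j(u)]\,L=[Y^i(s)-Y^j(u)]\,\Delta_{ij}. \tag{1.2}$$

Here $Y^i$ depends only on machine $i$, and $\Delta_{ij}\ge0$ depends only on the machines other than $i$ and $j$.

Our main result, Theorem 2.2, is that under (1.2) it is optimal to follow the Gittins indexes of the sequences $Y^i$, computed under $Q$. The theorem of [19] is the case $L=\Delta_{ij}=1$, $Y=X$.

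For a dependent example, let the mean reward of machine $i$ be an unknown $\theta_i\in\{0,1\}$, with prior

$$p(\theta)=\ell(\theta_1+\dots+\theta_N)\prod_i q_i(\theta_i). \tag{1.3}$$

The function $\ell\ge0$ is arbitrary, so the dependence may be positive or negative and of any strength. Condition (1.2) then holds whatever the observation processes are. They may differ between machines and need not be Markovian.

### C. The Converse

Theorem 2.3 determines all positive priors on finitely many types for which an index rule is optimal regardless of the observation processes. Each of them satisfies (1.2). Within this class, therefore, the exchange condition cannot be weakened.

### D. Extensions

We prove the main result for a wider problem, in which machines expire one after another and the payoff depends on the order of expiry. Section III applies this to objectives that are not sums over machines. One consequence is a discounted counterpart of the matroid index theorem of Gupta, Jiang, Scully, and Singla [9]. Another extends the optimal $k$-out-of-$N$ testing rule of Ben-Dov [2] and Salloum and Breuer [17] from one-step tests to general machines, with discounting.

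Several tools are borrowed. Reading a discount as random termination is standard; see [3], [18] for terminating machines. The running minimum of the index comes from [13], [21], [4]. Verification by one-step deviations goes back to Whittle [22], and is combined with running minima in [18]. What we add is the decomposition of a deviation into adjacent interchanges, each of which may carry a weight depending on all the remaining machines.

### E. Computation of the Index

For the prior (1.3) and i.i.d. observations, Section IV expresses the index through the machine's own log likelihood ratio and an explicit constant. The function $\ell$ does not enter.

### F. Applications

Section V treats unequally noisy channels of which exactly $k$ are good. It also gives a rule that is uniformly best among symmetric policies when no prior is specified.

## II. Optimality of the Index Rule

### A. Main Idea Illustrated

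Take (1.3) with $N=2$, and let $E$ denote expectation under the product prior. Up to a constant, the value of a policy that operates $i(t)$ in period $t$ is

$$E\Big\{\ell(\theta_1+\theta_2)(\theta_1-\theta_2)\sum_t a^t1\{i(t)=1\}\Big\}.$$

The factor $\theta_1-\theta_2$ vanishes unless $\theta_1+\theta_2=1$. Hence $\ell$ can be replaced by the constant $\ell(1)$, and the classical theorem applies.

For $N\ge3$ the same observation gives only

$$(\theta_i-\theta_j)\,\ell\Big(\sum_k\theta_k\Big)=(\theta_i-\theta_j)\,\ell\Big(1+\sum_{k\ne i,j}\theta_k\Big). \tag{2.1}$$

The weight on the right is random, it differs from pair to pair, and the controller learns about it. We shall write the effect of one deviation from the index rule as a sum of pairwise comparisons. Each comparison turns out to be unfavorable even when all the other machines are completely known. Its weight is then immaterial.

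### B. Formulation of the Bandit and Ordering Problems

Machine $i$ is defined on its own probability space $(\Omega_i,F_i,Q_i)$. Let $Q=\bigotimes_iQ_i$, and write $E$ for expectation under $Q$.

*The bandit problem.* Machine $i$ has a filtration $F^i(s)$ and rewards $X^i(s)$, $s=0,1,\dots$, where $s$ counts its previous operations. As in [19], the rewards need not be adapted. The true law is $dP=L\,dQ$.

A policy is a sequence $i(0),i(1),\dots$ such that

$$\{i(0)=i_0,\dots,i(t)=i_t\}\in\bigvee_kF^k(s_k), \tag{2.2}$$

where $s_k$ is the number of occurrences of $k$ among $i_0,\dots,i_{t-1}$. Independent randomization is allowed, and is handled by conditioning on it. Let $R(t)$ be the resulting reward in period $t$. We maximize $V(\pi)=E_P\sum_ta^tR(t)$ under the following assumptions.

i) $E_P\sum_sa^s|X^i(s)|<\infty$ for every $i$.

ii) Equation (1.2) holds $Q$-a.s., where the $Y^i(s)$ are random variables on $\Omega_i$ with $E\sum_sa^s|Y^i(s)|<\infty$, and $\Delta_{ij}\ge0$ is a function of $(\omega_k)_{k\ne i,j}$.

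*The ordering problem.* Here the law is $Q$. Machine $i$ has a filtration $G^i(s)$, a finite stopping time $\zeta_i\ge1$, and an integrable *value* $Z_i$, which need never be observed. The machine expires on its $\zeta_i$th operation. We assume

$$Q\{\zeta_i=s+1\mid G^i(s)\}>0\quad\text{on }\{\zeta_i>s\}.$$

A policy, defined as in (2.2), operates live machines until all have expired. It earns $\Psi_\sigma$, where $\sigma=(\sigma_1,\dots,\sigma_N)$ is the order of expiry. For each permutation $\sigma$, the payoff $\Psi_\sigma$ is an integrable random variable on the product space.

The exchange condition now reads as follows. If $i$ immediately precedes $j$ in $\sigma$, and $\sigma'$ is obtained by interchanging them, then

$$\Psi_\sigma-\Psi_{\sigma'}=(Z_i-Z_j)\,\Delta_{\sigma,\sigma'}, \tag{2.3}$$

where $\Delta_{\sigma,\sigma'}\ge0$ is a function of $(\omega_k)_{k\ne i,j}$. These coefficients may be taken integrable. This follows from independence unless $Z_i=Z_j$ a.s., in which case we take them to be zero.

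### C. Reduction of the First Problem to the Second

Given a bandit problem, attach to each machine an independent lifetime with $Q\{\zeta_i>s\}=a^s$. Let $G^i(s)$ be generated by $F^i(s)$ and the events $\{\zeta_i=u\}$, $u\le s$. Put

$$Z_i=Y^i(\zeta_i-1),\qquad \Psi_\sigma=L\,X^{\sigma_1}(\zeta_{\sigma_1}-1). \tag{2.4}$$

These are integrable by i) and ii). Only an interchange of the first two positions changes $\Psi_\sigma$, and for that interchange (2.3) follows from (1.2).

Follow a bandit policy $\pi$ until the first expiry and continue in any manner. Given the original machines, the first expiry occurs in period $t$ with probability $(1-a)a^t$. Hence

$$E\Psi_\sigma=(1-a)V(\pi). \tag{2.5}$$

### D. The Index Rules

In the bandit problem the index is

$$\nu_i(s)=\operatorname*{ess\,sup}_{\tau>s}\frac{E\{\sum_{u=s}^{\tau-1}a^uY^i(u)\mid F^i(s)\}}{E\{\sum_{u=s}^{\tau-1}a^u\mid F^i(s)\}}. \tag{2.6}$$

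In the ordering problem it is defined on $\{\zeta_i>s\}$ by

$$\gamma_i(s)=\operatorname*{ess\,sup}_{\tau>s}\frac{E\{Z_i1\{\zeta_i\le\tau\}\mid G^i(s)\}}{Q\{\zeta_i\le\tau\mid G^i(s)\}}. \tag{2.7}$$

In each case $\tau\le\infty$ ranges over stopping times of the machine's own filtration. Both indexes are finite, since the denominators are bounded below by their values at $\tau=s+1$. An *index rule* always operates a machine of largest current index, with ties broken arbitrarily.

Under (2.4), every $G^i$ stopping time agrees up to $\zeta_i$ with an $F^i$ stopping time. Averaging over $\zeta_i$ then gives $\gamma_i(s)=\nu_i(s)$ on $\{\zeta_i>s\}$.

### E. Optimality of the Index Rule

Consider the ordering problem, and put

$$\Gamma_i(s)=\min_{s\le u<\zeta_i}\gamma_i(u),$$

with $\Gamma_i(s)=+\infty$ if $\zeta_i\le s$. The following facts about a single machine are versions of known properties of the running minimum. They are proved in Appendix A.

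*Lemma 2.1:* On $\{\zeta>s\}$ the following hold.

a) $\Gamma(s)$ is integrable and $E\{Z\mid G(s),\Gamma(s)\}=\Gamma(s)$.

b) For every real $\lambda$,

$$E\{(Z-\lambda)1\{\Gamma(s+1)>\lambda\}\mid G(s)\}\le0\quad\text{on }\{\gamma(s)\le\lambda\},$$

with equality on $\{\gamma(s)=\lambda\}$. Both assertions remain true with $1\{\Gamma(s+1)\ge\lambda\}$ as the indicator.

Write $(x,i)\succ(y,j)$ if $x>y$, or if $x=y$ and $i<j$. Let $\pi^*$ be the index rule that resolves ties in favor of the smallest label.

*Lemma 2.2:* Started at machine times $s_k$, the policy $\pi^*$ makes the live machines expire in decreasing order of the keys $(\Gamma_k(s_k),k)$.

*Proof:* Suppose $i$ has a larger key than $j$. Before expiring, $j$ must be operated at index $\Gamma_j(s_j)$. This cannot happen while $i$ is alive, because the index of $i$ never falls below $\Gamma_i(s_i)$. ■

Now let $\pi$ be any policy. Let $\pi^t$ follow $\pi$ in periods $0,\dots,t-1$ and $\pi^*$ afterwards, and let $\Psi^t$ be its payoff. We compare $\Psi^{t+1}$ with $\Psi^t$.

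Partition the space according to the choices of $\pi$ in periods $0,\dots,t$ and the expiries in periods $0,\dots,t-1$. Fix one event $B$ of this finite partition. It determines the order of the expired machines, the machine times $s_k$ at the start of period $t$, and the machine $i$ that $\pi$ operates in period $t$. Moreover, $B\in\bigvee_kG^k(s_k)$. Abbreviate

$$\gamma_i=\gamma_i(s_i),\qquad \Gamma_i'=\Gamma_i(s_i+1),\qquad \Gamma_j=\Gamma_j(s_j)\quad(j\ne i).$$

By Lemma 2.2, the machines other than $i$ expire in the same order under both policies. Machine $i$ is inserted among the live ones with key $(\min(\gamma_i,\Gamma_i'),i)$ under $\pi^t$, and with key $(\Gamma_i',i)$ under $\pi^{t+1}$. This includes immediate expiry, for which $\Gamma_i'=\infty$. The deviation therefore moves $i$ ahead of a live machine $j$ exactly on

$$A_j=B\cap\{(\Gamma_i',i)\succ(\Gamma_j,j)\succ(\gamma_i,i)\}.$$

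Moving $i$ forward one place at a time and using (2.3), we obtain

$$1_B(\Psi^{t+1}-\Psi^t)=\sum_{j\ne i,\ j\text{ live}}1_{A_j}(Z_i-Z_j)D_j. \tag{2.8}$$

Here $D_j\ge0$ is the coefficient in (2.3) for interchanging $i$ and $j$ when the machines other than $i$ stand in their common order.

That order is determined by $B$ and the keys. Hence *$D_j$ does not depend on $\omega_i$, and depends on $\omega_j$ only through $\Gamma_j$*. Also, $D_j$ is bounded by the sum of the finitely many coefficients for the pair $i,j$. This sum is integrable and independent of both machines, which justifies the following two uses of Fubini's theorem.

First fix every coordinate except $\omega_j$. Then $1_{A_j}D_j$ is measurable with respect to $G^j(s_j)\vee\sigma(\Gamma_j)$. By Lemma 2.1a,

$$E\{1_{A_j}(Z_i-Z_j)D_j\}=E\{1_{A_j}(Z_i-\Gamma_j)D_j\}.$$

Next fix every coordinate except $\omega_i$. Then $D_j$ and $\lambda=\Gamma_j$ are constants. The section of $A_j$ is the intersection of two events:

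- a $G^i(s_i)$-measurable subset of $\{\gamma_i\le\lambda\}$;
- either $\{\Gamma_i'>\lambda\}$ or $\{\Gamma_i'\ge\lambda\}$, according to the labels.

By Lemma 2.1b,

$$E\{1_{A_j}(Z_i-\Gamma_j)D_j\}\le0, \tag{2.9}$$

and the part of $A_j$ on which $\Gamma_j=\gamma_i$ contributes exactly zero.

Summing over $j$ and $B$ gives $E\Psi^{t+1}\le E\Psi^t$. Once $t\ge\sum_k\zeta_k$, the payoff $\Psi^t$ is that of $\pi$, and $|\Psi^t|\le\sum_\sigma|\Psi_\sigma|$ always. By dominated convergence, $\pi$ earns at most $E\Psi^0$, the expected payoff of $\pi^*$.

If $\pi$ is itself an index rule, then on $A_j$ we have $\gamma_i\le\Gamma_j\le\gamma_j(s_j)\le\gamma_i$. Every term (2.9) then vanishes. We have proved the following.

*Theorem 2.1:* Under (2.3), every index rule defined by (2.7) is optimal for the ordering problem.

The main result follows by (2.5) and the identity $\gamma_i=\nu_i$.

*Theorem 2.2:* Under assumptions i) and ii), every index rule defined by (2.6) is optimal for the bandit problem with law $P$.

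*Remark 2.1:* The proof gives a further sufficient condition for optimality, which is used in Section III-B. A policy is optimal if, at every step, $D_j=0$ on $A_j\cap\{\Gamma_j>\gamma_i\}$ for all $j$.

*Remark 2.2:* The transformation of the tax problem into a bandit problem in [19, Section II-C] is pathwise. Theorem 2.2 therefore also covers dependent tax problems whose transformed rewards satisfy i) and ii).

### F. Necessity of the Exchange Condition

In a *sampling problem*, machine $i$ has an unknown type $\theta_i$ in a finite set $\Theta\subset\mathbb R$ with $|\Theta|\ge2$, and $X^i(s)=\theta_i$. (Noisy rewards with conditional mean $\theta_i$ give the same objective.) The vector $\theta$ has prior $p$.

The *observation scheme* of machine $i$ is the law, given $\theta_i$, of a sequence of signals. One signal is seen initially and one after each operation. Given $\theta$, the sequences of different machines are independent.

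In the next statement, $q_1,\dots,q_N$ are positive probability vectors on $\Theta$.

*Corollary 2.1:* For all observation schemes, assumption ii) holds and the index rule (2.6) is optimal in each of the following cases.

a) $|\Theta|=2$ and $p(\theta)=\ell(\sum_i\theta_i)\prod_iq_i(\theta_i)$ for some $\ell\ge0$.

b) $N=2$ and, for some increasing $f$ and all $x\ne y$,

$$p(x,y)=q_1(x)q_2(y)\,\frac{f(x)-f(y)}{x-y}.$$

c) $p(\theta)$ is proportional to $\prod_iq_i(\theta_i)$ on the set of nonconstant vectors $\theta$.

*Proof:* Under $Q_i$ give machine $i$ the prior $q_i$ and its own observation scheme, so that $L=p(\theta)/\prod_iq_i(\theta_i)$. In a) take $Y^i=\theta_i$ and argue as in (2.1). In b) take $Y^i=f(\theta_i)$ and $\Delta_{12}=1$. In c) take $Y^i=\theta_i$ and constant $\Delta_{ij}$. ■

For the converse we allow indexes of any form. A *priority assignment* attaches a real number to each triple consisting of a machine, its observation scheme, and its own signal history. The numbers may depend on $p$ and $a$ in any way. Call $p$ *indexable* if there is an assignment such that, for all observation schemes, it is optimal to operate the machine with the largest number, ties going to the smallest label.

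*Theorem 2.3:* Let $N\ge2$ and let $p$ be positive on $\Theta^N$. Then $p$ is indexable if and only if it has one of the forms a)–c). In particular, every indexable $p$ satisfies the exchange condition.

Sufficiency is Corollary 2.1. Necessity is proved in Appendix B.

## III. Extensions

In this section the machines are independent, and Theorem 2.1 is used to treat nonadditive objectives.

### A. Nonlinear Taxes and Matroids

A *job* is a machine that succeeds at an $F^i$ stopping time $\eta_i\in\{1,2,\dots,\infty\}$ and is not operated thereafter. Up to a constant factor, its Gittins index for a unit reward on success is

$$\mu_i(s)=\operatorname*{ess\,sup}_{s<\tau\le\eta_i}\frac{E\{a^{\eta_i-s}1\{\tau=\eta_i\}\mid F^i(s)\}}{E\{1-a^{\tau-s}\mid F^i(s)\}},\qquad a^\infty:=0. \tag{3.1}$$

Let $r$ be the rank function of a matroid on the jobs; the simplest case is $r(S)=|S|$. Let $S(t)$ be the set of jobs that have succeeded before period $t$, and put

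$$T_k=\min\{t:r(S(t))\ge k\}.$$

Call a job *eligible* if its success would raise the rank of $S(t)$.

*Theorem 3.1:* Operate the eligible job with the largest index (3.1), ties going to the smallest label. This rule maximizes $Ea^{T_k}$ for all $k$ simultaneously. Consequently it minimizes

$$E\sum_ta^t\,c\big(r(S(t))\big)$$

for every nonincreasing function $c$.

*Proof:* We may assume that $k$ is at most the rank of the matroid. Attach independent killing times with $Q\{\kappa_i>s\}=a^s$, and put

$$\zeta_i=\min(\eta_i,\kappa_i),\qquad Z_i=1\{\eta_i<\kappa_i\}.$$

Averaging over $\kappa_i$ in (2.7) gives $\gamma_i=\mu_i/(1+\mu_i)$.

Scan an order $\sigma$ and accept each job that raises the rank of the set of its predecessors. Let $\Psi_\sigma$ be the product of the values of the first $k$ accepted jobs. Interchanging adjacent $i,j$ either leaves this set of $k$ jobs unchanged, or replaces $i$ by $j$ and keeps the other $k-1$. In the second case (2.3) holds with $\Delta_{\sigma,\sigma'}$ equal to the product of the other $k-1$ values. So Theorem 2.1 applies.

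For any policy, $Ea^{T_k}$ is the probability that rank $k$ is reached with no killing. On that event $\Psi_\sigma=1$. Thus $Ea^{T_k}\le E\Psi_{\sigma^*}$, where $\sigma^*$ is the decreasing order of the keys $(\Gamma_i(0),i)$.

Now consider the stated rule. The eligible set only shrinks, so the proof of Lemma 2.2 shows that the next job to expire is the eligible job with the largest key. Up to the first killing, the successive expiries are therefore the jobs accepted from $\sigma^*$. Rank $k$ is reached with no killing exactly when $\Psi_{\sigma^*}=1$, so the bound is attained.

The last assertion follows from

$$(1-a)\sum_ta^tc\big(r(S(t))\big)=c(0)-\sum_{k\ge1}[c(k-1)-c(k)]\,a^{T_k}.\qquad■$$

### B. Majority Decisions

Suppose machine $i$ delivers an observed verdict, $+$ or $-$, at a finite stopping time $\eta_i\ge1$. Fix $1\le k\le N$. The decision is positive once there are $k$ positive verdicts, and negative once there are $N-k+1$ negative ones. Let $T$ be the number of periods needed to reach a decision.

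Each machine has two indexes (3.1). For $\mu_i^+$, success means a positive verdict; for $\mu_i^-$, it means a negative one.

Suppose $k'$ more positive or $l'$ more negative verdicts are required. Then $k'+l'-1$ machines are undecided. Hence some undecided machine is both among the $k'$ best for $\mu^+$ and among the $l'$ best for $\mu^-$, however ties are resolved. The *two-index rule* operates such a machine. This counting device is the one used for one-step tests in [2], [17].

*Theorem 3.2:* The two-index rule simultaneously maximizes $E\{a^T;\text{ decision positive}\}$ and $E\{a^T;\text{ decision negative}\}$.

*Proof:* By symmetry it suffices to treat the first quantity. Use the construction of Theorem 3.1 with $r(S)=|S|$. A machine with a negative verdict stays alive, with index zero, until it is killed. For every policy, the quantity equals $E\prod_{l\le k}Z_{\sigma_l}$.

Follow the two-index rule until the decision or the first killing, and $\pi^*$ afterwards. When the rule operates $i$, exactly $k-k'$ machines have expired, and fewer than $k'$ live machines have index above $\gamma_i$. If $\Gamma_j>\gamma_i$, then $j$ is therefore among the first $k'-1$ live machines other than $i$ in the order of keys. Its interchange with $i$ takes place within the first $k$ positions, so $D_j=0$. Remark 2.1 applies. ■

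For example, let the machines be copies of one birth and death chain on $\{0,\dots,M\}$, started at arbitrary interior states and absorbed a.s. at the ends. The verdict is positive at $M$.

From $x$, success requires a passage through $x+1$. Conditioning on that passage in (3.1) shows that $\mu^+$ is nondecreasing on the interior states. Likewise $\mu^-$ is nonincreasing. So operating the chain in the $k$th highest position maximizes $Ea^T$ for every $a$, and letting $a\uparrow1$ shows that it minimizes $ET$. For a majority of three diffusions, Jacka, Warren, and Windridge [10] proved that the corresponding rule minimizes $T$ stochastically.

## IV. Calculating the Index

Take the prior (1.3). Let $o_i(s)$ be the posterior odds of $\theta_i=1$ under $Q_i$. These odds use only $q_i$ and the machine's own signals. If they are $0$ or $\infty$, the index is $0$ or $1$. Otherwise, conditioning on $\theta_i$ in (2.6) gives

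$$\frac{\nu_i(s)}{1-\nu_i(s)}=o_i(s)\operatorname*{ess\,sup}_{\tau>s}\frac{E_1\{1-a^{\tau-s}\mid F^i(s)\}}{E_0\{1-a^{\tau-s}\mid F^i(s)\}}, \tag{4.1}$$

where $E_b$ and $P_b$ refer to $\theta_i=b$.

Suppose that there is no initial signal, and that given $\theta_i=b$ the signals are i.i.d. with law $m_{ib}$. Assume $m_{i0}$ and $m_{i1}$ are mutually absolutely continuous. Let $\Lambda_i(s)$ be the log likelihood ratio of the first $s$ signals, and let

$$d_i(n)=\sup_A|m_{i1}^{\otimes n}(A)-m_{i0}^{\otimes n}(A)|.$$

We use ladder epochs, as in [11], [12].

*Theorem 4.1:* The index satisfies

$$\log\frac{\nu_i(s)}{1-\nu_i(s)}=\log\frac{q_i(1)}{q_i(0)}+\Lambda_i(s)+\sum_{n\ge1}\frac{a^n}{n}\,d_i(n). \tag{4.2}$$

*Proof:* By stationarity, the supremum in (4.1) is a constant $c_i$. The index is thus a strictly increasing function of $\Lambda_i$. By the equality case of Lemma 2.1b, the supremum at $s=0$ is attained by $\tau=\min\{n\ge1:\Lambda_i(n)\le0\}$.

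The Sparre Andersen identity for a random walk [7, Section XII.7] states that

$$1-E_ba^\tau=\exp\Big(-\sum_{n\ge1}\frac{a^n}{n}P_b\{\Lambda_i(n)\le0\}\Big).$$

Divide the case $b=1$ by the case $b=0$, and use $P_0\{\Lambda_i(n)\le0\}-P_1\{\Lambda_i(n)\le0\}=d_i(n)$. This identifies $\log c_i$ with the series in (4.2). ■

## V. An Application

A transmitter has $N$ channels, of which exactly $k$ are good. The prior probability that the good set is $S$ is proportional to $\prod_{i\in S}w_i$, with $w_i>0$. Using a good channel earns one unit, which is not directly observed. Each use of channel $i$ returns a reading $\xi\sim\mathcal N(\delta_i\theta_i,1)$, where $\delta_i>0$ is known.

A reading on one channel changes the posterior probabilities of the others, so neither independence nor (F4) holds when $0<k<N$. Nevertheless, by Corollary 2.1a and Theorem 4.1, it is optimal to use the channel that maximizes

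$$\log w_i+\delta_i\sum_{u=1}^{s_i}\Big(\xi_{iu}-\frac{\delta_i}{2}\Big)+\sum_{n\ge1}\frac{a^n}{n}\Big[2\Phi\Big(\frac{\delta_i\sqrt n}{2}\Big)-1\Big], \tag{5.1}$$

where $\Phi$ is the standard normal distribution function. The rule does not involve $k$, so the transmitter need not know it.

This last fact has a consequence that requires no prior. Call a policy *symmetric* if it is invariant under relabeling of the machines.

*Theorem 5.1:* Suppose all machines have types in $\{0,1\}$ and a common observation scheme, which is otherwise arbitrary. Take $q_i(1)=1/2$ and break ties uniformly at random. For every fixed $\theta\in\{0,1\}^N$, the index rule earns at least as much as any symmetric policy.

*Proof:* The value of a symmetric policy at $\theta$ equals its value under the uniform prior on the permutations of $\theta$. This prior has the form (1.3). The index rule is symmetric, and it is optimal for this prior by Corollary 2.1a. ■

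For i.i.d. signals this rule selects the largest likelihood ratio. Its Bayes optimality was known when exactly one machine is good [6], [16] and when the types are independent [1].

## VI. Conclusions

The index theorem does not require independent machines. It is enough that the comparison of any two machines factor into an independent comparison and a nonnegative weight determined by the rest. For sampling problems with finitely many types and a positive prior, this condition is exact. With three or more machines it permits dependence of any strength when there are two types, and essentially none when there are more.

The converse concerns indexes computed from a machine's own observations. It does not exclude optimal rules whose indexes use the joint posterior. Priors with zeros or with infinitely many types also remain to be classified.

## Appendix A

We prove Lemma 2.1, working on $\{\zeta>s\}$.

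For real $\lambda$, let $U(u)=0$ for $u<\zeta$, and $U(u)=E\{Z\mid G(\zeta)\}-\lambda$ for $u\ge\zeta$. This process is adapted and dominated by an integrable variable. For such a process, the first time at which it meets its Snell envelope is an optimal stopping time, provided that this time is finite [15, Proposition VI-1-3].

Here the two meet at $\zeta$ at the latest. By (2.7), they meet at $u<\zeta$ exactly when $\gamma(u)\le\lambda$. Hence

$$\tau_\lambda=\min\{u\ge s:u=\zeta\text{ or }\gamma(u)\le\lambda\}$$

maximizes $E\{(Z-\lambda)1\{\zeta\le\tau\}\mid G(s)\}$ over $\tau\ge s$. Note that $\{\zeta\le\tau_\lambda\}=\{\Gamma(s)>\lambda\}$.

Let $\lambda<\lambda'$ and $I=1\{\lambda<\Gamma(s)\le\lambda'\}$. Comparing $\tau_\lambda$ with $\tau_{\lambda'}$ in each of the two stopping problems gives

$$E\{(Z-\lambda)I\mid G(s)\}\ge0\ge E\{(Z-\lambda')I\mid G(s)\}.$$

Therefore $E\{Z\mid G(s),\lceil2^n\Gamma(s)\rceil\}$ is within $2^{-n}$ of $\Gamma(s)$. This shows that $\Gamma(s)$ is integrable, and martingale convergence gives a).

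Each of the events $\{\Gamma(s+1)>\lambda\}$ and $\{\Gamma(s+1)\ge\lambda\}$ has the form $\{\zeta\le\tau\}$ for a stopping time $\tau>s$. The inequalities in b) thus follow from (2.7).

On $\{\gamma(s)=\lambda\}$, the event $\{\Gamma(s+1)\ge\lambda\}$ coincides with $\{\Gamma(s)=\lambda\}$, so a) gives equality for this event. By a) at time $s+1$, the event $\{\Gamma(s+1)=\lambda\}$ contributes zero. Equality therefore holds for $\{\Gamma(s+1)>\lambda\}$ as well. ■

## Appendix B

We prove necessity in Theorem 2.3. Let $p$ be positive and indexable.

It suffices to use schemes with one binary initial signal and no later information. Let $u_k(\theta_k)\in(0,1)$ be the probability that the signal of machine $k$ equals one. When all signals equal one, an optimal policy must begin with a machine whose posterior mean $\bar\theta_k$ is largest. If $i$ is the unique such machine, then $(i,u_i)$ has priority over every other $(j,u_j)$. Rescaling a vector $u_k$ does not affect the posterior.

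Fix $i\ne j$, and write $u=u_i$, $v=u_j$, $w=(u_k)_{k\ne i,j}$. The sign of $\bar\theta_i-\bar\theta_j$ is that of

$$u^{\mathsf T}K_wv=\sum_\theta(\theta_i-\theta_j)\,p(\theta)\,u(\theta_i)\,v(\theta_j)\prod_{k\ne i,j}u_k(\theta_k).$$

The entry $K_w(x,y)$ has the sign of $x-y$. So $K_w$ has rank at least two, and for positive $u,v$ both $u^{\mathsf T}K_w$ and $K_wv$ have entries of both signs. In particular, for each positive $v^*$ there is a positive $u^*$ with $u^{*\mathsf T}K_wv^*=0$.

*Step 1: Two machines.* Suppose $K$ has rank at least three. The map $u\mapsto u^{\mathsf T}K$ has rank at least two on the hyperplane $\{u:u^{\mathsf T}Kv^*=0\}$. This hyperplane therefore contains positive $u,u'$ with $u^{\mathsf T}K$ and $u'^{\mathsf T}K$ linearly independent.

Choose $d$ with $u^{\mathsf T}Kd=1$ and $u'^{\mathsf T}Kd=-1$. For small $\epsilon>0$ put $v=v^*+\epsilon d$ and $v'=v^*-\epsilon d$. Then $u$ has priority over $v$, $v$ over $u'$, $u'$ over $v'$, and $v'$ over $u$. This is impossible, so $K$ has rank two.

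Let $b=\min\Theta$ and $h=\max\Theta$. The minor on $\{b,h\}$ is nonsingular and has zero diagonal. Hence

$$K(x,y)=\alpha(x)\beta'(y)-\beta(x)\alpha'(y),$$

where

$$\alpha(x)=K(x,b),\quad \beta(x)=-K(x,h),\quad \alpha'(y)=\frac{K(b,y)}{K(b,h)},\quad \beta'(y)=\frac{K(h,y)}{K(h,b)}.$$

These functions are nonnegative, and $q_1=\alpha+\beta$ and $q_2=\alpha'+\beta'$ are positive. With $f_1=\alpha/q_1$ and $f_2=\alpha'/q_2$,

$$(x-y)\,p(x,y)=q_1(x)q_2(y)[f_1(x)-f_2(y)].$$

Setting $x=y$ gives $f_1=f_2$, and the signs show that this function is increasing. After normalization this is form b).

*Step 2: Factorization for $N\ge3$.* Take $v^*$ constant, and take each vector in $w^*$ positive but nearly concentrated on $\min\Theta$. Since $p$ is positive, we can ensure that $\bar\theta_k<\bar\theta_j$ for all $k\ne i,j$ and all $u$. Choose $u^*$ so that $\bar\theta_i=\bar\theta_j$, and write $K=K_{w^*}$.

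Near $(u^*,v^*,w^*)$ the best machine is $i$ or $j$. The priority between them does not depend on $w$, so

$$(u^{\mathsf T}K_wv)(u^{\mathsf T}Kv)\ge0$$

throughout a product neighborhood.

For $u$ close to $u^*$, the nonzero linear form $u^{\mathsf T}K$ vanishes at a point close to $v^*$ and changes sign across its kernel. The form $u^{\mathsf T}K_w$ must then vanish on a relatively open part of that kernel. Thus $u^{\mathsf T}K_w=c(u,w)\,u^{\mathsf T}K$ for a scalar $c(u,w)$.

If $u^{\mathsf T}K$ and $u'^{\mathsf T}K$ are independent, applying this identity to $(u+u')/2$ gives $c(u,w)=c(u',w)$. Since $K$ has rank at least two, any two nearby vectors can be compared with a common third one. So $K_w$ is a multiple of $K$ for all $w$ near $w^*$.

By multilinearity the same holds for every $w$, including indicator vectors. Consequently there are positive functions $A_{ij}$ and $C_{ij}$ with

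$$p(\theta)=A_{ij}(\theta_i,\theta_j)\,C_{ij}\big((\theta_k)_{k\ne i,j}\big)\quad\text{whenever }\theta_i\ne\theta_j. \tag{B.1}$$

*Step 3: Two types.* Label the types $0$ and $1$, and let $e_i$ be the $i$th unit vector. By (B.1), moving a one from position $j$ to position $i$ multiplies $p$ by a constant, which must be $p(e_i)/p(e_j)$. Hence $p(\theta)/\prod_ip(e_i)^{\theta_i}$ is invariant under transpositions and depends only on $\sum_i\theta_i$. This is form a).

*Step 4: At least three types.* Fix $i$ and types $x\ne y$, and consider the ratio

$$\rho=p(x,\theta_{-i})/p(y,\theta_{-i}).$$

Call $j\ne i$ a *witness* if $\theta_j\notin\{x,y\}$. If $j$ is a witness, (B.1) shows that $\rho$ depends only on $j$ and $\theta_j$. Since $N\ge3$, witnesses at two different machines can be prescribed together. So $\rho$ has one and the same value $\rho_i(x,y)$ whenever a witness exists.

Suppose there is no witness, but both $(x,\theta_{-i})$ and $(y,\theta_{-i})$ are nonconstant. Then $\theta_j=x$ and $\theta_k=y$ for some $j,k\ne i$. Change $\theta_j$ to a third type $z$. Machine $k$ is a witness for this change, so $p$ is multiplied by $\rho_j(z,x)$ whatever the value of $\theta_i$. The change leaves $\rho$ unaltered and makes $j$ a witness. Hence $\rho=\rho_i(x,y)$ in this case too.

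Fix a nonconstant $\theta^0_{-i}$ and let $q_i(x)$ be proportional to $p(x,\theta^0_{-i})$. Then $\rho_i(x,y)=q_i(x)/q_i(y)$. So $p(\theta)/\prod_iq_i(\theta_i)$ is preserved by every change of one coordinate between nonconstant vectors.

Such changes connect all nonconstant vectors. Indeed, those with $\theta_1\ne\theta_2$ are connected to each other because $|\Theta|\ge3$, and every other nonconstant vector is one change away from one of these. This gives form c). ■

## References

[1] J. S. Banks and R. K. Sundaram, "A class of bandit problems yielding myopic optimal strategies," *J. Appl. Prob.*, vol. 29, 1992.

[2] Y. Ben-Dov, "Optimal testing procedures for special structures of coherent systems," *Management Sci.*, vol. 27, 1981.

[3] I. Dumitriu, P. Tetali, and P. Winkler, "On playing golf with two balls," *SIAM J. Discrete Math.*, vol. 16, 2003.

[4] N. El Karoui and I. Karatzas, "General Gittins index processes in discrete time," *Proc. Nat. Acad. Sci. USA*, vol. 90, 1993.

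[5] ——, "Synchronization and optimality for multi-armed bandit problems in continuous time," *Comput. Appl. Math.*, vol. 16, 1997.

[6] D. Feldman, "Contributions to the 'two-armed bandit' problem," *Ann. Math. Statist.*, vol. 33, 1962.

[7] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

[8] J. C. Gittins and D. M. Jones, "A dynamic allocation index for the sequential design of experiments," in *Progress in Statistics*. North-Holland, 1974, pp. 241–266.

[9] A. Gupta, H. Jiang, Z. Scully, and S. Singla, "The Markovian price of information," in *Proc. IPCO*, 2019; arXiv:1902.07856.

[10] S. Jacka, J. Warren, and P. Windridge, "Minimizing the time to a decision," *Ann. Appl. Prob.*, vol. 21, 2011.

[11] H. Kaspi and A. Mandelbaum, "Lévy bandits: Multi-armed bandits driven by Lévy processes," *Ann. Appl. Prob.*, vol. 5, 1995.

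[12] R. Keener, "Further contributions to the 'two-armed bandit' problem," *Ann. Statist.*, vol. 13, 1985.

[13] A. Mandelbaum, "Discrete multi-armed bandits and multi-parameter processes," *Probab. Theory Related Fields*, vol. 71, 1986.

[14] P. Nash, "A generalized bandit problem," *J. Roy. Statist. Soc. B*, vol. 42, 1980.

[15] J. Neveu, *Discrete-Parameter Martingales*. North-Holland, 1975.

[16] L. Rodman, "On the many-armed bandit problem," *Ann. Prob.*, vol. 6, pp. 491–498, 1978.

[17] S. Salloum and M. A. Breuer, "An optimum testing algorithm for some symmetric coherent systems," *J. Math. Anal. Appl.*, vol. 101, 1984.

[18] Z. Scully and A. Terenin, "The Gittins index: A design principle for decision-making under uncertainty," arXiv:2506.10872, 2025.

[19] P. P. Varaiya, J. C. Walrand, and C. Buyukkoc, "Extensions of the multiarmed bandit problem: The discounted case," *IEEE Trans. Automat. Contr.*, vol. 30, pp. 426–439, 1985.

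[20] C. Wang, "The Gittins index is optimal for dynamic allocation with conditionally independent filtrations," arXiv:2312.09350.

[21] R. Weber, "On the Gittins index for multiarmed bandits," *Ann. Appl. Prob.*, vol. 2, 1992.

[22] P. Whittle, "Multi-armed bandits and the Gittins index," *J. Roy. Statist. Soc. B*, vol. 42, pp. 143–149, 1980.
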